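# How Much Ambiguity Does Optimism Need in Multi-Armed Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Kuhn and Taşkesen showed that every separable Follow-the-Regularized-Leader policy on $K$ arms becomes a Follow-the-Perturbed-Leader policy if the noise distribution is chosen optimistically from an ambiguity set. Their construction uses a $(K-1)$-parameter family of distributions. We determine how far this family can be reduced. For every separable regularizer, $(28/\varepsilon)^{\lfloor (K-1)/2\rfloor}$ distributions reproduce the arm-sampling probabilities within $\varepsilon$. Our main result is a lower bound showing that this exponent is optimal for every $K\ge3$, even with arbitrary marginals and correlations. For the Tsallis entropies, in contrast, finitely many one-parameter families reproduce the policy exactly, and $\mathcal O(1/\varepsilon)$ distributions reproduce it within $\varepsilon$, for every fixed $K$. This last parameter cannot be removed: with four or more arms, no countable collection of distributions reproduces Tsallis-INF.

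## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and sees only the reward of that arm. Follow-the-Regularized-Leader (FTRL) obtains its arm-sampling distribution from a convex program. Follow-the-Perturbed-Leader (FTPL) adds noise to the reward estimates and pulls the arm that comes out on top. FTRL with the $1/2$-Tsallis entropy, known as Tsallis-INF, has optimal regret in both stochastic and adversarial environments [Zimmert and Seldin, 2021]. For $K\ge4$, however, no FTPL algorithm has the same sampling probabilities [Kim and Tewari, 2019, Theorem 8].

Li, Kuhn and Taşkesen [2024] bypass this obstruction with their distributionally optimistic perturbation algorithm (DOPA). It holds an ambiguity set of noise distributions and uses the one that maximizes the expected perturbed reward. Sets with prescribed marginals recover FTRL with any separable regularizer. The optimistic distribution in their construction is tailored to the target probability vector, so it ranges over a family with $K-1$ parameters. This leaves a wide gap between one distribution, which is too few, and one distribution for every point of the simplex.

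**Contributions.** Let $N_\psi(\varepsilon)$ be the size of the smallest ambiguity set whose optimistic policy is everywhere within $\varepsilon$ of FTRL with regularizer $\psi$. A grid on the simplex gives $N_\psi(\varepsilon)=\mathcal O(\varepsilon^{-(K-1)})$. With $d=\lfloor (K-1)/2\rfloor$, we prove the following bounds.

| Regularizer | Lower bound | Upper bound |
|---|---|---|
| Worst separable, $K\ge3$ | $\varepsilon^{-d}/\operatorname{polylog}(1/\varepsilon)$ (Theorem 4.1) | $(28/\varepsilon)^d$ (Theorem 3.1) |
| Tsallis, $K\ge4$ | $\Omega\big((\varepsilon\log(1/\varepsilon))^{-1/2}\big)$ (Theorem 5.2) | $\mathcal O(1/\varepsilon)$ (Theorem 5.1) |

The first row determines the exponent for the class of regularizers covered by DOPA, and a single fixed regularizer attains it. The growth of this exponent with $K$ is caused by optimism itself. On the inputs used in the lower bound, another selection rule needs only $\mathcal O(1/\varepsilon)$ distributions (Proposition A.1).

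The second row has an exact counterpart. The optimistic noise for Tsallis-INF need only depend on a finite label and the probability of one arm, but it must take uncountably many values.

**Related work.** Marginal ambiguity sets and their optimal couplings are due to Natarajan, Song and Teo [2009]. Feng, Li and Wang [2017] represent every regularized choice model by an ambiguity set, using one distribution for each tangent plane of the potential. They also show that one distribution suffices for two alternatives.

The impossibility results of Hofbauer and Sandholm [2002] and Kim and Tewari [2019] concern a single distribution, as do the more recent studies of unbounded perturbations [Lee et al., 2025] and of entmax maps [arXiv:2612.17151]. We know of no earlier lower bound on the size of an ambiguity set that goes beyond excluding singletons.

Our exchange argument is related to the monotonicity argument by which Pass [2012] bounds the dimension of multi-marginal transport plans. His bounds require a twice differentiable cost, whereas our noise is arbitrary. We also use a standard proximity argument from resource allocation [cf. Hochbaum, 1994] and the rectangle argument of Carbery, Christ and Wright [1999].

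**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta^K$ for the probability simplex, $e_k$ for the $k$-th unit vector and $x_+=\max\{x,0\}$. Noise distributions are probability measures on $\mathbb R^K$ with finite means. Asymptotic notation refers to fixed $K$.

## 2 Multi-Armed Bandits

The algorithms we consider maintain a vector $u\in\mathbb R^K$ of cumulative reward estimates and sample an arm from a subgradient of a convex potential at $u$. Our results concern the map from $u$ to the sampling distribution, so they do not depend on how rewards are generated.

**FTRL.** We call $\psi(p)=\sum_k\psi_k(p_k)$ a *separable regularizer* if each $\psi_k:[0,1]\to\mathbb R$ is continuous, strictly convex and differentiable on $(0,1)$. We normalize $\psi_k(0)=0$. The potential
$$\Phi^R(u)=\max_{p\in\Delta^K}\ p^\top u-\psi(p)$$
has a unique maximizer $p(u)=\nabla\Phi^R(u)$, which is continuous in $u$.

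Put $g_k(x)=\max_{s\in[0,1]}\{sx-\psi_k(s)\}$. Its derivative $G_k:\mathbb R\to[0,1]$ is continuous and nondecreasing, and $G_k(\psi_k'(s))=s$. Lagrangian duality gives
$$\Phi^R(u)=\min_{\lambda\in\mathbb R}D_u(\lambda),\qquad D_u(\lambda)=\lambda+\sum_kg_k(u_k-\lambda).\tag{1}$$
The minimizers $\lambda^\star$ are the solutions of $\sum_kG_k(u_k-\lambda^\star)=1$, and $p_k(u)=G_k(u_k-\lambda^\star)$.

**FTPL.** A noise distribution $\mathbb Q$ has the potential $\Phi^P(u;\mathbb Q)=\mathbb E_{z\sim\mathbb Q}[\max_k(u_k+z_k)]$. Under any tie-breaking rule, the law of the maximizing arm is a subgradient of this potential.

**DOPA.** An ambiguity set $\mathcal B$ has the potential $\Phi(u;\mathcal B)=\sup_{\mathbb Q\in\mathcal B}\Phi^P(u;\mathbb Q)$. We allow arbitrary sets $\mathcal B$, not only those defined by marginals.

**Definition 1 (Ambiguity number).** A finite set $\mathcal B$ *$\varepsilon$-implements* $\psi$ if $\|\pi-p(u)\|_1\le\varepsilon$ for all $u\in\mathbb R^K$ and all subgradients $\pi$ of $\Phi(\cdot;\mathcal B)$ at $u$. The least size of such a set is $N_\psi(\varepsilon)$.

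Because $p$ is continuous, it is equivalent to impose the condition only where $\Phi(\cdot;\mathcal B)$ is differentiable. Tie-breaking is therefore irrelevant. Passing to the convex hull of $\mathcal B$ does not change the potential, so $N_\psi(\varepsilon)$ is also the least number of vertices of a polytope of distributions with this accuracy.

> **Problem:** *How fast does $N_\psi(\varepsilon)$ grow as $\varepsilon\to0$, and how does the rate depend on the number of arms?*

## 3 Paired Perturbations

A fixed distribution can divide a given probability mass between two arms in the same way as FTRL. If we pair the arms, optimism only has to choose the mass of each pair. From now on, $d=\lfloor(K-1)/2\rfloor$.

**Theorem 3.1 (Pairing).** *If $K\ge3$ and $\varepsilon\in(0,1]$, then every separable regularizer satisfies $N_\psi(\varepsilon)\le(28/\varepsilon)^d$.*

*Proof.* Let $m=\lceil2K/\varepsilon\rceil$, and let $\Delta_m$ consist of the points of $\Delta^K$ with coordinates in $\frac1m\mathbb Z$. The numbers
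$$c_{k,s}=m\big[\psi_k(s/m)-\psi_k((s-1)/m)\big],\qquad s\in[m],$$
increase in $s$. Put $\bar c=\max_{k,s}|c_{k,s}|$.

Partition the arms into $d+1$ groups of size at most two. For nonnegative integers $m_1,\dots,m_{d+1}$ with sum $m$, define a uniform distribution on $m$ atoms as follows. If group $i$ is $\{j,k\}$, it owns $m_i$ atoms, and its $s$-th atom has
$$z_j=-c_{j,s},\qquad z_k=-c_{k,m_i+1-s}.$$
If group $i$ is $\{j\}$, only the first assignment is made. All other coordinates equal $-2m\bar c$. Let $\mathcal B$ be the set of these distributions. We claim that
$$\Phi(u;\mathcal B)=\max_{q\in\Delta_m}\ q^\top u-\psi(q).\tag{2}$$

Evaluating $\Phi^P$ amounts to assigning each atom to an arm optimally. Consider an assignment that gives $mq_k$ atoms to each arm $k$. If every atom stays in its own group, arm $k$ collects numbers $-c_{k,s}$ with distinct indices $s$, whose sum is at most $-m\psi_k(q_k)$. If some atom leaves its group, the total noise collected is at most $-m\bar c\le-m\psi(q)$. This proves "$\le$" in (2). Conversely, given $q\in\Delta_m$, let $m_i/m$ be the mass of group $i$ under $q$. Giving the first $mq_j$ atoms of the group to $j$ and the rest to $k$ attains the value $q^\top u-\psi(q)$.

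Let $q$ be a maximizer in (2), and write $p=p(u)$ and $\phi_k(s)=u_ks-\psi_k(s)$. If $q_j>p_j+1/m$ and $q_k<p_k-1/m$, then strict concavity and the optimality of $p$ give
$$\phi_j(q_j)-\phi_j(q_j-\tfrac1m)<\phi_j(p_j+\tfrac1m)-\phi_j(p_j)\le\phi_k(p_k)-\phi_k(p_k-\tfrac1m)<\phi_k(q_k+\tfrac1m)-\phi_k(q_k).$$
Moving mass $1/m$ from $j$ to $k$ would then improve $q$. Hence either all coordinates of $q-p$ or all coordinates of $p-q$ are at most $1/m$, and $\|q-p\|_1\le2K/m\le\varepsilon$. Subgradients of (2) are convex combinations of maximizers, so $\mathcal B$ $\varepsilon$-implements $\psi$. Finally, $K\le4d$ yields
$$|\mathcal B|\le\binom{m+d}{d}\le\Big(\frac{e(m+d)}d\Big)^d\le(10e/\varepsilon)^d\le(28/\varepsilon)^d.\qquad\square$$

## 4 Optimality of Pairing

Pairing uses very little of the freedom offered by correlated noise. Nevertheless, its exponent cannot be improved.

**Theorem 4.1 (Optimality of pairing).** *Let $K\ge3$, and consider regularizers $\psi(p)=\sum_kf(p_k)$ with $f$ strictly convex and continuously differentiable on $[0,1]$.*

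*(i) One such regularizer satisfies $N_\psi(\varepsilon)=\varepsilon^{-d+o(1)}$ as $\varepsilon\to0$.*

*(ii) There is $C=C(K)$ such that, for every sufficiently small $\varepsilon$, some such regularizer satisfies $N_\psi(\varepsilon)\ge\varepsilon^{-d}(\log(1/\varepsilon))^{-C}$.*

These regularizers satisfy the hypotheses of Theorem 3.4 of Li et al. [2024], and they correspond to marginal ambiguity sets with identical continuous marginals.

We use optimism through the following observation. If $\mathcal B$ $\varepsilon$-implements $\psi$, then $\Phi(\cdot;\mathcal B)-\Phi^R$ is $\varepsilon$-Lipschitz for $\|\cdot\|_\infty$. A distribution $\mathbb Q\in\mathcal B$ that is optimal at $u$ therefore satisfies
$$\Phi^P(v;\mathbb Q)-\Phi^P(u;\mathbb Q)\le\Phi^R(v)-\Phi^R(u)+\varepsilon\|v-u\|_\infty\qquad\forall v\in\mathbb R^K.\tag{3}$$
We say that $\mathbb Q$ *serves* $u$ if (3) holds.

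We will construct about $\varepsilon^{-(K-1)}$ test points, of which any one distribution serves at most about $\varepsilon^{-\lfloor K/2\rfloor}$. As in a Sidon set, the single difference $u_j-u_k$ will determine both $p_j(u)$ and $p_k(u)$ at a test point. Noise that puts arms $j$ and $k$ in close competition for one value of $(p_j,p_k)$ then cannot do so for any other value.

**Scales.** Fix positive integers $b_1,b_2,\dots$. A *word* of length $\ell\ge0$ is an integer vector $\omega=(\omega_1,\dots,\omega_\ell)$ with $|\omega_n|\le b_n$. Put $\rho_0=K^{-2}$ and $\rho_\ell=\rho_{\ell-1}/(16Kb_\ell)$. For $k\in[K]$, define
$$x_k(\omega)=\frac{2k}{K(K+1)}+\sum_{n\le\ell}\rho_n\omega_n,\qquad y_k(\omega)=k+2^{k/K}\sum_{n\le\ell}s_n\omega_n.$$
The numbers $s_n$ are chosen inductively, starting from $s_0=1$. Given $s_0,\dots,s_\ell$, choose
$$0<R_\ell\le\frac{s_\ell\rho_\ell}{256K}\tag{4}$$
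so small that, for each fixed $j\ne k$, the *windows*
$$Z_{jk}(\omega,\omega')=y_j(\omega)-y_k(\omega')+[-2R_\ell,2R_\ell]$$
are pairwise disjoint as $(\omega,\omega')$ ranges over pairs of words of length $\ell$. Then set $s_{\ell+1}=R_\ell/(4b_{\ell+1})$.

Such an $R_\ell$ exists because the centers of the windows are distinct. Indeed, if two pairs of words differ before position $\ell$, their centers lie in different windows of level $\ell-1$. Otherwise their centers differ because $2^{(j-k)/K}$ is irrational.

Since $R_{\ell+1}\le R_\ell/4$, every extension $\tilde\omega$ of a word $\omega$ of length $\ell$ satisfies
$$|y_k(\tilde\omega)-y_k(\omega)|\le\sum_{n>\ell}2s_nb_n\le R_\ell.\tag{5}$$

**The regularizer.** For a word of length $\ell$, define
$$I_k(\omega)=x_k(\omega)+\Big[-\frac{\rho_\ell}{4K},\frac{\rho_\ell}{4K}\Big],\qquad J_k(\omega)=y_k(\omega)+\Big[-\frac{s_\ell}4,\frac{s_\ell}4\Big].$$
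In each of the two families, the intervals of one level are disjoint and ordered lexicographically by $(k,\omega)$. Each interval lies in the interior of its parent, and those of level $0$ lie in $(0,1)$ and $(0,K+1)$, respectively.

Let $\theta_\ell:[0,1]\to[0,K+1]$ be the increasing bijection that maps the endpoints of each $I_k(\omega)$ of level at most $\ell$ to those of $J_k(\omega)$ and interpolates linearly in between. Since $\|\theta_{\ell+1}-\theta_\ell\|_\infty\le s_\ell/2$, these maps converge uniformly to a continuous nondecreasing map $\theta$. Every nondegenerate interval contains a subinterval that avoids all the $I$-intervals of some level $\ell$, and there $\theta=\theta_\ell$. Thus $\theta$ is strictly increasing.

We set $f(s)=\int_0^s\theta(t)\,\mathrm dt$ and drop the arm index from $g$ and $G$. The function $G$ equals $\theta^{-1}$ on $[0,K+1]$, so it maps $J_k(\omega)$ onto $I_k(\omega)$. Appending zeros to $\omega$ shows that $G(y_k(\omega))=x_k(\omega)$.

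**Test points.** Fix a depth $L\ge1$. A *test point* is a vector with coordinates $u_k=y_k(\omega^k)$, where $\omega^1,\dots,\omega^K$ are words of length $L$ satisfying $\sum_k\omega^k_\ell=0$ for every $\ell$. We call $\omega^k_\ell$ the level-$\ell$ *digit* of arm $k$. Choosing the digits of the first $K-1$ arms in $\{0,\dots,\lfloor b_\ell/K\rfloor\}$ shows that there are at least
$$\prod_{\ell\le L}(b_\ell/K)^{K-1}=\Big(\frac{\rho_0}{(16K^2)^L\rho_L}\Big)^{K-1}\tag{6}$$
test points. Each satisfies $\sum_kG(u_k)=1$, so (1) gives
$$\Phi^R(u)=\sum_kg(u_k).\tag{7}$$

Now fix a distribution $\mathbb Q$ and a tolerance $\varepsilon\le\rho_L/64$. For a test point $u$ and $\ell\in[L]$, define a graph $\mathcal G_\ell(u)$ on the arms by joining $j$ and $k$ if
$$\mathbb Q\big[z_k-z_j\in Z_{jk}(\omega^j_{<\ell},\omega^k_{<\ell})\big]\ge\frac{\rho_\ell}{64K},\tag{8}$$
where $\omega_{<\ell}$ is the prefix of length $\ell-1$. This condition is symmetric in $j$ and $k$ and depends only on the digits of levels below $\ell$. The next lemma shows that the digit of an arm is determined by those of its neighbors.

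**Lemma 4.2 (Exchange).** *Suppose that $\mathbb Q$ serves test points $u$ and $u'$ whose digits agree at all levels below $\ell$. If their level-$\ell$ digits agree at every neighbor of $j$ in $\mathcal G_\ell(u)$, then they also agree at $j$.*

*Proof.* Write $s=s_\ell$ and $\rho=\rho_\ell$. If the claim fails, we may assume that the level-$\ell$ digit of $j$ in $u'$ exceeds that in $u$ by $t\ge1$. By (4) and (5), $\delta=u_j'-u_j$ lies in $[s/2,3ts]$. Exchange the $j$-th coordinates to obtain
$$v=u+\delta e_j,\qquad v'=u'-\delta e_j.$$

We first show that the exchange lowers the sum of the FTRL potentials. Each $v_k$ is within $R_\ell\le s/8$ of the center of a $J$-interval of level $\ell$. The centers of the corresponding $I$-intervals sum to $1+t\rho$. For $\lambda\in[0,s/8]$, it follows that
$$D_v'(\lambda)=1-\sum_kG(v_k-\lambda)\le-t\rho+\rho/4\le-3t\rho/4.$$
Hence $\Phi^R(v)\le D_v(s/8)\le\sum_kg(v_k)-\delta\rho/32$. For $v'$ the centers sum to $1-t\rho$, and $\lambda=-s/8$ gives the analogous bound. The exchange preserves the sum of the $2K$ values of $g$, so (7) yields
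$$\Phi^R(v)+\Phi^R(v')-\Phi^R(u)-\Phi^R(u')\le-\delta\rho/16.\tag{9}$$

Next we show that the sum of the FTPL potentials changes by less. We have
$$\Phi^P(v;\mathbb Q)-\Phi^P(u;\mathbb Q)=\int_{u_j}^{u_j'}\mathbb Q\big[z_k-z_j<x-u_k\ \ \forall k\ne j\big]\,\mathrm dx.$$
The difference $\Phi^P(u';\mathbb Q)-\Phi^P(v';\mathbb Q)$ is the same integral with $u_k'$ in place of $u_k$ for $k\neq j$. The two integrals differ by at most
$$\sum_{k\ne j}\int_{u_j}^{u_j'}\mathbb Q\big[z_k-z_j\text{ lies between }x-u_k\text{ and }x-u_k'\big]\,\mathrm dx.$$
If $k$ is a neighbor of $j$, Fubini's theorem and (5) bound its term by $|u_k-u_k'|\le2R_\ell\le\delta\rho/(64K)$. If $k$ is not a neighbor, then (5) at level $\ell-1$ shows that its event is contained in the event in (8). Its term is again at most $\delta\rho/(64K)$. Therefore
$$\Phi^P(v;\mathbb Q)+\Phi^P(v';\mathbb Q)-\Phi^P(u;\mathbb Q)-\Phi^P(u';\mathbb Q)\ge-\delta\rho/64.\tag{10}$$

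Add (3) for the pairs $(u,v)$ and $(u',v')$. By (9) and (10), we obtain $-\delta\rho/64\le-\delta\rho/16+2\varepsilon\delta$. This contradicts $\varepsilon\le\rho/64$. $\square$

The graphs vary with the level and with the test point. We account for all of them with a single matching.

**Lemma 4.3 (Capacity of one distribution).** *If $\varepsilon\le\rho_L/64$, then any distribution serves at most*
$$\Big(576K^3\sum_{\ell\le L}b_\ell^2/\rho_\ell\Big)^{\lfloor K/2\rfloor}$$
*test points.*

*Proof.* For a served test point $u$, build a matching of the arms from the finest level to the coarsest. For $\ell=L,L-1,\dots,1$, add a maximal matching of the subgraph of $\mathcal G_\ell(u)$ induced by the arms that are still unmatched. For each pair $j<k$ added at level $\ell$, write a record containing $j$, $k$, $\ell$ and the first $\ell$ digits of both arms. The *code* of $u$ is the set of these records, of which there are at most $\lfloor K/2\rfloor$.

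For fixed $j$, $k$ and $\ell$, the windows in (8) are disjoint. At most $64K/\rho_\ell$ pairs of prefixes can therefore satisfy (8). The number of possible records is thus at most
$$X=\binom K2\sum_{\ell\le L}\frac{64K}{\rho_\ell}(2b_\ell+1)^2.$$
There are at most $(1+X)^{\lfloor K/2\rfloor}$ codes, which is within the stated bound.

It remains to show that distinct served test points have distinct codes. Suppose that $u\neq u'$ share a code, and let $\ell$ be the first level at which their digits differ. The code contains the level-$\ell$ digit of every arm matched at level $\ell$ or above, so these digits agree. By maximality, the remaining arms form an independent set in $\mathcal G_\ell(u)$. All their neighbors thus have equal level-$\ell$ digits in $u$ and $u'$. By Lemma 4.2, so do the remaining arms themselves. This contradicts the choice of $\ell$. $\square$

*Proof of Theorem 4.1.* An $\varepsilon$-implementing set contains a distribution serving each test point. We divide (6) by the bound of Lemma 4.3 and use $K-1-\lfloor K/2\rfloor=d$. For some $C'=C'(K)$, this gives
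$$N_\psi(\varepsilon)\ge (C')^{-L}\rho_L^{-d}\Big(\sum_{\ell\le L}b_\ell^2\,\frac{\rho_L}{\rho_\ell}\Big)^{-\lfloor K/2\rfloor}\qquad\text{whenever }\varepsilon\le\rho_L/64.\tag{11}$$

(i) Take $b_\ell=\ell$. The sum in (11) is at most $L^3$, and $\log(1/\rho_L)\sim L\log L$. The right-hand side is therefore $\rho_L^{-d+o(1)}$. The largest $L$ with $\rho_L\ge64\varepsilon$ satisfies $\rho_L=\varepsilon^{1+o(1)}$, which proves the lower bound. Theorem 3.1 gives the upper bound.

(ii) Put $T=\rho_0/(64\varepsilon)$ and $t_0=1$. As long as $16Kt_n\le T$, define
$$m_{n+1}=\big\lfloor\min\{\sqrt{t_n},\ T/(16Kt_n)\}\big\rfloor,\qquad t_{n+1}=16Km_{n+1}t_n.$$
Since $t_{n+1}\ge\min\{8Kt_n^{3/2},T/2\}$, the recursion stops after $L=\mathcal O(\log\log T)$ steps, with $T/(16K)<t_L\le T$. Set $b_\ell=m_{L+1-\ell}$ for $\ell\le L$ and $b_\ell=1$ afterwards. Then $64\varepsilon\le\rho_L<1024K\varepsilon$ and $\rho_\ell/\rho_L=t_{L-\ell}\ge b_\ell^2$. The sum in (11) is at most $L$, and the claim follows. $\square$

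## 5 One-Parameter Ambiguity for Tsallis-INF

The regularizers of Section 4 are irregular at many scales. We now show that the Tsallis entropies require much less ambiguity. The relevant quantity is $h_k=1/\psi_k''$, which also governs the regret analysis of Li et al. [2024].

**Definition 2 (Tame regularizer).** A separable regularizer is *tame* if each $\psi_k$ is three times continuously differentiable on $(0,1]$ with $\psi_k''>0$, and if $h_k(0+)=0$ and $0\le h_k'\le H$ for some constant $H$.

The Tsallis entropy $\psi_k(s)=(s-s^\alpha)/(1-\alpha)$ with $\alpha\in(0,1)$ is tame, with $h_k(s)=s^{2-\alpha}/\alpha$. So is the Shannon entropy, with $h_k(s)=s$. Positive combinations of tame regularizers are tame, because $1/h=1/\hat h+1/\tilde h$ implies $h'=(h/\hat h)^2\hat h'+(h/\tilde h)^2\tilde h'$.

**Theorem 5.1 (One parameter suffices).** *Let $\psi$ be tame and $K\ge2$. There are a constant $C$ and a finite set of labels $i$, each with an arm $k_i$, an interval $\Theta_i\subseteq(0,1]$ and distributions $(\mathbb Q_{i,q})_{q\in\Theta_i}$, such that the following hold.*

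*(a) $\Phi^P(u;\mathbb Q_{i,q})\le\Phi^R(u)$ for all $u$, $i$ and $q$.*

*(b) For every $u\in\mathbb R^K$, there is a label $i$ with $p_{k_i}(u)\in\Theta_i$ and*
$$\Phi^R(u)-\Phi^P(u;\mathbb Q_{i,q})\le C\big(q-p_{k_i}(u)\big)^2\qquad\forall q\in\Theta_i.$$

*Consequently, the set $\mathcal B$ of all $\mathbb Q_{i,q}$ satisfies $\Phi(\cdot;\mathcal B)=\Phi^R$, with the supremum attained, and $N_\psi(\varepsilon)=\mathcal O(1/\varepsilon)$.*

Multiplying the noise by a constant multiplies the regularizer by the same constant. Suitably scaled, this ambiguity set therefore reproduces Tsallis-INF in every round and inherits its regret guarantees.

The proof starts by fixing the probability $q$ of one arm. This fixes the multiplier in (1) and gives an upper bound on $\Phi^R$. Subtracting a multiple of the squared constraint violation turns it into a local lower bound. The square involves at most three arms at a time, which lets us realize the lower bound by explicit noise.

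*Proof.* Set $h_k(0)=0$. Tameness gives $h_k(s)\le Hs$, so $\psi_k'(0+)=-\infty$ and $p(u)>0$. Each $G_k$ is positive and $H$-Lipschitz. Wherever $G_k<1$, we have
$$G_k'=h_k(G_k)\le HG_k,\qquad 0\le G_k''\le HG_k'.\tag{12}$$

Fix $\bar p\in\Delta^K$, and relabel the arms so that $\bar p_K$ is its largest coordinate. Then $\bar p_K\ge1/K$ and $\bar p_k\le1/2$ for $k<K$. Let $\sigma\in(0,1/(4K)]$ be sufficiently small in terms of $\psi$ and $K$. The constants $C_0$, $C_1$ and those hidden by $\mathcal O$ in Steps 1–3 do not depend on $\sigma$, $\bar p$ or $q$.

For $q\in(0,1]$ with $|q-\bar p_K|\le\sigma$, define
$$\lambda_q=u_K-\psi_K'(q),\qquad x_k=u_k-\lambda_q,\qquad E=q+\sum_{k<K}G_k(x_k)-1=-D_u'(\lambda_q).$$
Define also
$$c=\sum_{k<K}h_k(\bar p_k)+\tfrac12h_K(\bar p_K),\qquad W_q(u)=D_u(\lambda_q)-\frac{E^2}{2c},$$
$$U_q(s)=\big\{u:\ |G_k(x_k)-\bar p_k|\le s\ \ \forall k<K\big\}.$$
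The set $U_q(s)$ is a possibly unbounded box in the coordinates $x_1,\dots,x_{K-1}$.

*Step 1: $W_q$ is a local lower bound.* Suppose that $\|p(u)-\bar p\|_\infty\le s$ and $|q-\bar p_K|\le s$ for some $s\le\sigma$. The minimizer in (1) is $\lambda^\star=\lambda_{p_K(u)}$, and
$$|\lambda_q-\lambda^\star|\le\frac{|q-p_K(u)|}{h_K(1/(2K))}.$$
As the $G_k$ are Lipschitz, there is $C_0\ge1$ such that
$$u\in U_q(C_0s)\qquad\text{and}\qquad|E|\le C_0|q-p_K(u)|.\tag{13}$$
The same holds for every parameter between $q$ and $p_K(u)$. If $s\le\sigma_1:=\sigma/C_0$, then between $\lambda_q$ and $\lambda^\star$ we therefore have
$$D_u''\ge\sum_{k\le K}h_k(\bar p_k)-KH\sigma\ge c.$$
Strong convexity gives $0\le D_u(\lambda_q)-D_u(\lambda^\star)\le E^2/(2c)$. Hence
$$0\le\Phi^R(u)-W_q(u)\le\frac{E^2}{2c}\le C\big(q-p_K(u)\big)^2.\tag{14}$$

*Step 2: $W_q$ is an FTPL potential on $U_q(\sigma)$.* In this step the indices $j$ and $k$ are smaller than $K$. Let $X_k=\{x:|G_k(x)-\bar p_k|\le\sigma\}$, and let $r_k$ be its right endpoint. This interval is unbounded below exactly when $\bar p_k\le\sigma$.

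On $(-\infty,r_k]$, define $\varphi_k=(G_k-a_k)_+$ with $a_k=(\bar p_k-\sigma)_+$. By (12), $\varphi_k$ is convex and nondecreasing, with values in $[0,2\sigma]$. We take its derivative to be $G_k'$ on $X_k$ and $0$ to the left of $X_k$. Both $\varphi_k$ and $\varphi_k'$ are then distribution functions of finite measures on $X_k$. Consequently,
$$V_{jk}(s,t)=\varphi_j'(s)\varphi_k(t)+\varphi_j(s)\varphi_k'(t)$$
is the distribution function of a nonnegative measure $\nu_{jk}$ on $X_j\times X_k$ of mass $\mathcal O(\sigma)$. Its marginal distribution functions are $\mathcal O(G_j)$ and $\mathcal O(G_k)$. They are integrable at $-\infty$ because $\int_{-\infty}^xG_k=g_k(x)$, so $\nu_{jk}$ has finite first moments.

For $(x_j,x_k)\in X_j\times X_k$, the fundamental theorem of calculus and Fubini's theorem give
$$\varphi_j(x_j)\varphi_k(x_k)=\int_0^\infty V_{jk}(x_j-r,x_k-r)\,\mathrm dr=\int\min\{(x_j-s)_+,(x_k-t)_+\}\,\mathrm d\nu_{jk}.$$
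On $U_q(\sigma)$ we have $E=E_0+\sum_k\varphi_k(x_k)$, with the constant $E_0=q+\sum_ka_k-1=\mathcal O(\sigma)$. Expand $E^2$ and use $-\min\{a,b\}=\max\{a,b\}-a-b$ to obtain
$$W_q(u)=u_K+\text{const}+\sum_kw_k(x_k)+\frac1c\sum_{j<k}\int\max\{0,x_j-s,x_k-t\}\,\mathrm d\nu_{jk}.\tag{15}$$
With $A_k=E_0+\sum_{j\ne k}\varphi_j(r_j)=\mathcal O(\sigma)$ and $B_k=\sum_{j\ne k}G_j'(r_j)$, the univariate terms satisfy
$$w_k'=G_k-\frac{(A_k+\varphi_k)G_k'+B_k\varphi_k}{c}\qquad\text{on }X_k.$$
Differentiating and using (12) gives
$$w_k''=G_k'-\frac{(G_k'+B_k)G_k'+(A_k+\varphi_k)G_k''}{c}\ \ge\ \frac{G_k'}c\Big(\tfrac12h_K(\bar p_K)-\mathcal O(\sigma)\Big)\ \ge\ 0.$$
If $X_k$ has a finite left endpoint, then $w_k'\ge a_k(1-\mathcal O(\sigma))\ge0$ there. Otherwise $w_k'=\mathcal O(G_k)$ tends to zero at $-\infty$. In both cases, $w_k'$ is the distribution function of a nonnegative measure $\mu_k$ on $X_k$ with finite first moment and mass $\bar p_k+\mathcal O(\sigma)$. Thus
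$$w_k(x)=\text{const}+\int(x-s)_+\,\mathrm d\mu_k(s)\qquad\text{on }X_k.$$

The measures $\mu_k$ and $\nu_{jk}/c$ have total mass $1-\bar p_K+\mathcal O(\sigma)<1$. We may therefore define a random vector $\xi\in\mathbb R^{K-1}$ as their mixture, with their masses as weights. Component $\mu_k$ specifies $\xi_k$, component $\nu_{jk}/c$ specifies $(\xi_j,\xi_k)$, and the leftover component specifies no coordinate. Every unspecified $\xi_k$ equals $r_k$. For some constant $b$, equation (15) now reads
$$W_q(u)=u_K+b+\mathbb E\big[\max\{0,x_1-\xi_1,\dots,x_{K-1}-\xi_{K-1}\}\big].$$
Set $z_K=b$ and $z_k=b+\psi_K'(q)-\xi_k$. The law $\tilde{\mathbb Q}_q$ of $z$ satisfies $\Phi^P(\cdot;\tilde{\mathbb Q}_q)=W_q$ on $U_q(\sigma)$.

*Step 3: making the lower bound global.* Let $0<\sigma_2<\sigma_1$ and $|q-\bar p_K|\le\sigma_2$. At each point of $U_q(\sigma_2)$, the potential of $\tilde{\mathbb Q}_q$ is differentiable, so ties have probability zero. Arm $k<K$ wins with probability
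$$\partial W_q/\partial u_k=G_k(x_k)-E\,G_k'(x_k)/c=\bar p_k+\mathcal O(\sigma_2),$$
and hence arm $K$ wins with probability $\bar p_K+\mathcal O(\sigma_2)$.

Let $\Omega_k$ be the event that $k$ is the unique winner for all $u\in U_q(\sigma_2)$. These events are disjoint. For $k<K$, the event $\Omega_k$ says that $k$ wins at the corner where $x_k$ is smallest and the other coordinates are largest. This corner exists unless $\bar p_k\le\sigma_2$. For $k=K$, the relevant corner has all coordinates largest. In all cases, for some $C_1\ge1$,
$$\tilde{\mathbb Q}_q[\Omega_k]\ge\bar p_k-C_1\sigma_2.\tag{16}$$
We fix $\sigma_2=\sigma_1/(2KC_1)$.

Define $z'$ by subtracting a large constant $M$ from all coordinates of $z$ other than $k$ on the event $\Omega_k$. Outside these events, let $z'=z$. Let $\mathbb Q_q$ be the law of $z'$. Only losing coordinates are lowered when $u\in U_q(\sigma_2)$, so
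$$\Phi^P(\cdot;\mathbb Q_q)=W_q\qquad\text{on }U_q(\sigma_2).\tag{17}$$

We claim that every random arm $J$, jointly distributed with $z$ and having law $\pi$, satisfies
$$\mathbb E[z'_J]\le-\psi(\pi).\tag{18}$$
By mixing $J$ with a uniformly random arm and passing to the limit, we may assume that $\pi>0$.

If $\|\pi-\bar p\|_\infty\le\sigma_1$, put $v=\nabla\psi(\pi)$, so that $p(v)=\pi$. Steps 1 and 2 give
$$\pi^\top v+\mathbb E[z'_J]\le\Phi^P(v;\tilde{\mathbb Q}_q)=W_q(v)\le\Phi^R(v)=\pi^\top v-\psi(\pi),$$
which proves (18) in this case.

Otherwise, let $\beta$ be the probability that $J$ selects a lowered coordinate. By (16), $\pi_k\ge\bar p_k-C_1\sigma_2-\beta$ for every $k$. Hence $\sigma_1<\|\pi-\bar p\|_\infty\le K(C_1\sigma_2+\beta)$, which gives $\beta\ge\sigma_1/(2K)$. For sufficiently large $M$, independent of $J$,
$$\mathbb E[z_J']\le\mathbb E\big[\max_kz_k\big]-\frac{M\sigma_1}{2K}\le-\max_{\Delta^K}\psi.$$
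This proves (18). Taking $J$ to maximize $u_k+z_k'$ shows that $\Phi^P(u;\mathbb Q_q)\le\pi^\top u-\psi(\pi)\le\Phi^R(u)$ for every $u\in\mathbb R^K$.

*Step 4: covering the simplex.* Put $\sigma_3=\sigma_2/C_0$. As labels, take the points $\bar p$ of a finite $\sigma_3$-net of $\Delta^K$ for $\|\cdot\|_\infty$. The arm of a label is the index of its largest coordinate, and its interval consists of the $q\in(0,1]$ within $\sigma_3$ of that coordinate. Step 3 proves (a), and (13), (14) and (17) prove (b). Choosing $q=p_{k_i}(u)$ gives the exact representation.

Finally, restrict each $\Theta_i$ to a grid of mesh $\gamma$. The resulting set $\mathcal B_\gamma$ has $\mathcal O(1/\gamma)$ elements and satisfies $0\le\Phi^R-\Phi(\cdot;\mathcal B_\gamma)\le C\gamma^2$. Since $\psi_k''\ge1/H$, the gradient of $\Phi^R$ is Lipschitz. For a subgradient $\pi$ of $\Phi(\cdot;\mathcal B_\gamma)$ at $u$ and any $\|v\|_\infty\le1$, we obtain
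$$\gamma\,\pi^\top v\le\Phi^R(u+\gamma v)-\Phi^R(u)+C\gamma^2\le\gamma\,p(u)^\top v+\mathcal O(\gamma^2).$$
Thus $\|\pi-p(u)\|_1=\mathcal O(\gamma)$ uniformly in $u$, and $N_\psi(\varepsilon)=\mathcal O(1/\varepsilon)$. $\square$

The remaining parameter is necessary. The proof is a quantitative form of the sign obstruction used by Hofbauer and Sandholm [2002] and Kim and Tewari [2019]. It applies to every deterministic rule for selecting a distribution, optimistic or not.

**Theorem 5.2 (One parameter is necessary).** *Let $\psi$ be a Tsallis entropy with $\alpha\in(0,1)$, and let $K\ge4$. Then $N_\psi(\varepsilon)=\Omega\big((\varepsilon\log(1/\varepsilon))^{-1/2}\big)$. Moreover, for every countable collection of distributions, there is a $u$ at which none of them satisfies $\nabla\Phi^P(u;\mathbb Q)=p(u)$.*

*Proof.* Evaluate $h_k$ and $h_k'$ at $p_k(u)$, and put $S=\sum_kh_k$. Implicit differentiation in (1) gives $\partial p_k/\partial u_j=h_k(\mathbf 1_{\{j=k\}}-h_j/S)$. Hence
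$$\frac{\partial^2p_1}{\partial u_2\,\partial u_3}=\frac{h_1h_2h_3}{S^2}\Big(h_1'+h_2'+h_3'-\frac1S\sum_kh_kh_k'\Big).$$
As $p(u)\to e_K$, the bracket tends to $-(2-\alpha)/\alpha<0$. Every positive probability vector is of the form $p(u)$. After fixing the other coordinates of $u$, we can therefore find $\kappa>0$ and a square of side $b>0$ in the $(u_2,u_3)$-plane on which the mixed derivative is at most $-\kappa$.

For a distribution $\mathbb Q$, let $P(u)=\mathbb Q[u_1+z_1\ge u_k+z_k\ \forall k]$. This is the first coordinate of a subgradient of $\Phi^P(\cdot;\mathbb Q)$. For fixed $z$, the indicator of the event is the product of a nonincreasing function of $u_2$ and a nonincreasing function of $u_3$. The mixed increment of $P$ over an axis-parallel rectangle is therefore nonnegative. Within the square, the mixed increment of $P-p_1$ is then at least $\kappa$ times the area of the rectangle.

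Let $A$ be the subset of the square on which $|P-p_1|\le\varepsilon$. A rectangle with all four corners in $A$ has area at most $4\varepsilon/\kappa$. Thus the horizontal sections of $A$ satisfy $|A_y\cap A_{y'}|\le4\varepsilon/(\kappa|y-y'|)$, where $|\cdot|$ denotes Lebesgue measure on sets. Following Carbery et al. [1999], we apply the Cauchy–Schwarz inequality to obtain
$$|A|^2\le b\iint|A_y\cap A_{y'}|\,\mathrm dy\,\mathrm dy'\le b\iint\min\Big\{b,\frac{4\varepsilon}{\kappa|y-y'|}\Big\}\,\mathrm dy\,\mathrm dy'=\mathcal O\big(\varepsilon\log(1/\varepsilon)\big).$$

If $\mathbb Q\in\mathcal B$ is optimal at $u$, the subgradients of its potential at $u$ are subgradients of $\Phi(\cdot;\mathcal B)$. The sets $A$ associated with an $\varepsilon$-implementing set therefore cover the square, which proves the first claim. For $\varepsilon=0$, each $A$ has measure zero, so countably many of them cannot cover the square. $\square$

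## 6 Concluding Remarks and Limitations

For separable regularizers, the exponent $K-1$ obtained by using one noise distribution per probability vector can be reduced to $\lfloor(K-1)/2\rfloor$, and no further. For the Tsallis entropies on at least four arms, one continuous parameter is both necessary and sufficient for exact reproduction.

These results have several limitations. We do not determine the approximation exponent of the Tsallis entropies, which lies between $1/2$ and $1$. The number of labels in Theorem 5.1 grows at least exponentially with $K$ in our construction, so the theorem does not provide a faster sampler. Tameness also excludes hybrid regularizers containing the term $(1-s)\log(1-s)$.

The marginals behind Theorem 4.1 are continuous but not Lipschitz, and we do not know the worst-case exponent for Lipschitz marginals. Finally, our lower bounds concern the reproduction of a given policy. The optimal order of regret alone can be attained with a single Fréchet distribution [Honda, Ito and Tsuchiya, 2023].

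## Appendix: Selection Without Optimism

Every test point of Section 4 satisfies $\min_kp_k(u)\ge K^{-2}$. On such inputs, the exponent is at most one if the distribution need not be selected optimistically.

**Proposition A.1 (Arbitrary selection).** *Let $\psi$ be separable and $\kappa\in(0,1)$. There is a set of $\mathcal O(1/\varepsilon)$ distributions, with a constant depending only on $K$ and $\kappa$, such that whenever $\min_kp_k(u)\ge\kappa$, one of them satisfies $\|\nabla\Phi^P(u;\mathbb Q)-p(u)\|_1\le\varepsilon$.*

*Proof.* Let $m=\lceil\max\{2K/\varepsilon,2/\kappa\}\rceil$ and $p=p(u)$. Starting from $\lambda^\star$, increase $\lambda$ until some $G_i(u_i-\lambda)$ first equals a multiple $q$ of $1/m$. Then $q\in(0,1)$, $\lambda=u_i-\psi_i'(q)$, and
$$p_k-1/m<G_k(u_k-\lambda)\le p_k\qquad\forall k\in[K].$$
For $k\ne i$, round $p_k$ up to a multiple $w_k$ of $\kappa/K$. Since $p_i\ge\kappa$, we have $\sum_{k\ne i}w_k\le1$.

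Set $z_i=-\psi_i'(q)$. On disjoint events of probabilities $w_k$, set $z_k=-\psi_k'(s)$ with $s$ uniform on $(0,w_k)$. Let all other coordinates equal $-M$. The differences $u_j-u_k=\psi_j'(p_j)-\psi_k'(p_k)$ are bounded on the region considered, so for one sufficiently large $M$ these coordinates never win.

Arm $k\ne i$ then wins with probability $G_k(u_k-\lambda)$, and ties have probability zero. The error is at most $2K/m\le\varepsilon$. The distribution depends only on $(i,q,w)$, which takes at most $Km(K/\kappa+1)^{K-1}$ values. $\square$
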